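\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\C}{\mathbb C}
\newcommand{\R}{\mathbb R}
\newcommand{\one}{\mathbf 1}
\newcommand{\dtot}{d_{\rm tot}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}

\begin{document}
\title{Optimal structured stability radii of\\ dissipative Hamiltonian representations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An asymptotically stable linear system has many dissipative Hamiltonian (DH) representations, and their stability radii under structure-preserving perturbations can be very different. Benner, Mehrmann, Prajapati and Sharma asked for the largest of these radii. For perturbations that keep the system DH, we determine it up to an absolute constant factor, independent of the dimension and the spectrum, for every nonderogatory system matrix. The answer is given by explicit convex inequalities involving only the eigenvalues: a majorization condition on their real parts, and a second condition that records how their imaginary parts cluster. The proof constructs a representation within that factor of the optimum. Examples show that the representation with the best decay estimate can miss the optimum by an arbitrarily large factor.
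\end{abstract}

\noindent\textbf{Keywords:} dissipative Hamiltonian system, structured stability radius, optimally robust representation, inverse eigenvalue problem, majorization

\noindent\textbf{MSC:} 93D09, 93D20, 15A42, 65F18

\medskip
\noindent\textbf{Novelty statement:}
\begin{itemize}
\item The structured stability radius of every DH system $\dot x=(J-R)x$ is bounded by an explicit function of its spectrum.
\item For every stable spectrum, this bound is attained up to an absolute constant.
\item Maximizing the radius over the solutions of a Lyapunov inequality thereby reduces, up to that constant, to bisection over convex feasibility problems in $n$ real variables.
\end{itemize}

\section{Introduction}

This paper concerns the choice of a robust energy-based model for an asymptotically stable system $\dot x=Ax$, $A\in\C^{n,n}$. Every positive definite solution $X=T^*T$ of $A^*X+XA\le0$ turns the system, in the coordinates $y=Tx$, into a \emph{dissipative Hamiltonian (DH)} system
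\begin{equation}\label{eq:rep}
\dot y=(J-R)y,\qquad J-R=TAT^{-1},\quad J^*=-J,\quad R^*=R\ge0 .
\end{equation}
We call $(J,R)$ a \emph{DH representation} of $A$. Its \emph{structured stability radius} $r^{S_i}(J,R)$ is its distance to the nearest DH system that is not asymptotically stable. This distance depends strongly on $X$.

\begin{example}\label{ex:intro}
Let $A=\diag(-1,-N^2)$ with $N>1$. The representation $J=0$, $R=-A$ has radius $1$. Another representation is
\[
J=\begin{bmatrix}0&N\\-N&0\end{bmatrix},\qquad R=\begin{bmatrix}N^2+1&0\\0&0\end{bmatrix}.
\]
Although $R$ is now singular, the radius is at least $N/4$. Indeed, in formula \eqref{eq:formula} below, a unit vector with $|x_1|\ge1/(4N)$ has $\|Rx\|\ge N/4$, and every other unit vector has $\|(i\omega I-J)x\|\ge N/4$ for all real $\omega$.
\end{example}

Structured radii of DH systems were introduced in \cite{MMS}, with one coefficient perturbed at a time. Formulas for simultaneous perturbations of $J$ and $R$ were obtained in \cite{BMPS}, and descriptor systems are treated in \cite{BMPS2}. These results concern a given representation. The choice of representation has been studied for the passivity radius, where the perturbations need not preserve the structure \cite{BMV,MV,BPV}, and for decay estimates \cite{AAC}, where one maximizes $\lambda_{\min}(R)$.

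The closest work is \cite[Section 5]{BMPS}. There it was observed numerically that randomly chosen representations had larger structured radii than the decay-optimal one, and the maximization over all representations was posed as a problem. We are not aware of an earlier result on the size of this maximum.

We show that, for nonderogatory $A$,
\[
c\,\beta(A)\le\sup_{(J,R)}r^{S_i}(J,R)\le12\,\beta(A),
\]
where $c>0$ is an absolute constant and $\beta(A)$ is the function of the eigenvalues given in Definition~\ref{def:beta}. The mechanism is as follows. To obtain a radius of order $t$, an eigenvalue with damping $d\ll t$ must be coupled to a direction in which $R$ has size at least about $t^2/d$. Eigenvalues with distant frequencies can share a direction, whereas those with nearby frequencies need different ones. The supply of directions is limited by majorization. Most of the work lies in proving that there is no further obstruction.

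Section~\ref{sec:prelim} fixes notation and collects auxiliary results. Section~\ref{sec:main} states the main theorem and proves the upper bound. Section~\ref{sec:construct} contains the construction that gives the lower bound. In Section~\ref{sec:examples} we evaluate the optimal radius for several families of spectra.

\section{Preliminaries}\label{sec:prelim}

We write $\|\cdot\|$ for the Euclidean and spectral norms and $\|\cdot\|_F$ for the Frobenius norm. The strictly upper triangular part of $M$ is $U(M)$, and its pseudoinverse is $M^+$. Scalars are identified with multiples of $I$. The notation $a\lesssim b$ means $a\le Cb$ with an absolute constant $C$, independent of all parameters, and $a\asymp b$ means $a\lesssim b\lesssim a$.

The eigenvalues of $A$, with multiplicity, are $-d_k+i\omega_k$, where $d_k>0$. We call the index $k$ a \emph{mode}, with \emph{damping} $d_k$ and \emph{frequency} $\omega_k$. The \emph{mass} of a set $G$ of modes is $d(G)=\sum_{k\in G}d_k$. We put $\alpha=\min_kd_k$ and $\dtot=\sum_kd_k$.

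\begin{definition}[\cite{BMPS}]
Consider the infimum of $(\|\Delta_J\|^2+\|\Delta_R\|^2)^{1/2}$ over the perturbations for which $J+\Delta_J-(R+\Delta_R)$ has a purely imaginary eigenvalue. It is denoted by
\begin{enumerate}
\item $r(J,R)$ if the perturbations are arbitrary;
\item $r^S(J,R)$ if $\Delta_J^*=-\Delta_J$ and $\Delta_R^*=\Delta_R$;
\item $r^{S_i}(J,R)$ if, in addition, $R+\Delta_R\ge0$.
\end{enumerate}
\end{definition}

We write $\Gamma(A)$ for the supremum of $r^{S_i}(J,R)$ over the DH representations \eqref{eq:rep} of $A$. It is convenient to work with
\[
L=-i(J-R)=H+iR,\qquad H=-iJ=H^*,
\]
which has the eigenvalues $\omega_k+id_k$. A matrix $H+iR$ with $H=H^*$ and $R\ge0$ is called \emph{dissipative}, with real part $H$ and imaginary part $R$.

\begin{theorem}[{\cite[Section 3.2]{BMPS}}]
For an asymptotically stable DH system \eqref{eq:rep},
\begin{equation}\label{eq:formula}
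r^{S_i}(J,R)=\gamma(L):=\min_{\omega\in\R,\ \|x\|=1}\big(\|(H-\omega)x\|^2+\|Rx\|^2\big)^{1/2}.
\end{equation}
\end{theorem}

For any ordering of the modes there is a Schur basis, in which
\begin{equation}\label{eq:schur}
L=\diag(\omega_k+id_k)+2iU(R),\qquad R_{kk}=d_k .
\end{equation}
Conversely, any $R\ge0$ with diagonal $(d_k)$ defines by \eqref{eq:schur} a dissipative matrix with these eigenvalues. This is the finite-dimensional case of Liv\v{s}ic's triangular model; see \cite{GK}.

We also use the Schur--Horn theorem \cite{HJ}. It says that a Hermitian matrix has the real diagonal $d$ in some orthonormal basis if and only if its eigenvalues majorize $d$. This means that, for each $p$, the sum of the $p$ largest eigenvalues is at least the sum of the $p$ largest entries of $d$, with equal total sums.

\begin{lemma}\label{lem:orbit}
If $A$ is nonderogatory, then $\Gamma(A)$ is the supremum of $\gamma(L)$ over all dissipative $L$ with eigenvalues $\omega_k+id_k$.
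\end{lemma}
\begin{proof}
Take $L$ in the form \eqref{eq:schur}. Multiplying its strictly upper part by $1-\epsilon$ makes its imaginary part positive definite. Among upper triangular matrices with a fixed diagonal, the derogatory ones form an algebraic subset. This subset is proper, because it contains no bidiagonal matrix whose superdiagonal entries are all nonzero. So $L$ is a limit of nonderogatory dissipative matrices with the same eigenvalues. These are similar to $-iA$, and $\gamma$ is continuous.
\end{proof}

The next lemma moves damping between modes with nearly equal frequencies. To \emph{concentrate} a set $G$ of modes means to halve all its dampings and then add $d(G)/2$ to one member with the largest damping, called the \emph{leader}. This preserves the mass of $G$.

\begin{lemma}\label{lem:transfer}
Let $d'$ arise from $d$ by concentrating disjoint sets, each of mass at most $24\theta$ and with frequencies in an interval of length $\theta$. If $H'+iR$ is dissipative with eigenvalues $\omega_k+id_k'$, then there is a Hermitian $H$ with $\|H-H'\|\le49\theta$ such that $H+iR$ has the eigenvalues $\omega_k+id_k$.
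\end{lemma}
\begin{proof}
Take a Schur form in which each set $G$ occupies consecutive positions. The diagonal block $R_G$ of $R$ has diagonal $d'|_G$, which majorizes $d|_G$. By the Schur--Horn theorem, it has diagonal $d|_G$ in another orthonormal basis of the same subspace. Replace the corresponding diagonal block of $H'+iR$ by the operator that \eqref{eq:schur} defines in this basis. This preserves $R$ and the block triangular form, and it gives the required eigenvalues. The old and new real parts of the block are both within $\theta/2+\|R_G\|_F\le\theta/2+24\theta$ of the midpoint of the frequency interval.
\end{proof}

\begin{lemma}\label{lem:group}
Let $0<a_1\le\dots\le a_m$, $0\le\tau_1\le\dots\le\tau_m$ and $Q\ge1$. Suppose that $(Q+1)\sum_{j\le q}\tau_j\le\sum_{j\le q}a_j$ for all $q$. Then the indices $q$ with $a_q<\tau_q$ can be given pairwise disjoint sets $G_q$ with
\[
\max G_q=q,\qquad Q\tau_q\le\sum_{j\in G_q}a_j\le(Q+1)\tau_q .
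\]
Every $j\in G_q\setminus\{q\}$ satisfies $a_j\ge\tau_j$.
\end{lemma}
\begin{proof}
Treat these indices in increasing order. When $q$ is reached it is unused, and the unused $a_j$ with $j\le q$ have sum at least $(Q+1)\tau_q$. Each of them is smaller than $\tau_q$. Start with $q$ and add unused indices until the sum reaches $Q\tau_q$. The last assertion follows from disjointness.
\end{proof}

\section{Optimal stability radii of DH representations}\label{sec:main}

\subsection{The radii $r(J,R)$ and $r^S(J,R)$}

If the perturbation may destroy semidefiniteness, then maximizing $\lambda_{\min}(R)$ is optimal. We record this elementary fact for comparison; see also \cite{BMV,BMPS}.

\begin{theorem}\label{thm:easy}
The suprema of $r$ and $r^S$ over the DH representations of $A$ are $\alpha/\sqrt2$ and $\alpha$, respectively. Moreover, $\alpha\le\Gamma(A)\le\sqrt{2\alpha\dtot}$.
\end{theorem}
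\begin{proof}
The perturbations $(\alpha I/2,-\alpha I/2)$ and $(0,-\alpha I)$ give $r\le\alpha/\sqrt2$ and $r^S\le\alpha$. A unit eigenvector for an imaginary eigenvalue of a perturbed matrix satisfies $x^*Rx=\Re\,x^*(\Delta_J-\Delta_R)x$. Hence $\sqrt2\,r$, $r^S$ and $r^{S_i}$ are at least $\lambda_{\min}(R)$. Lyapunov's theorem for $A+(\alpha-\epsilon)I$ gives a representation with $R\ge(\alpha-\epsilon)I$.

Finally, let $Lx=(\omega+i\alpha)x$ with $\|x\|=1$. Then $x^*Rx=\alpha$ and $\|(H-\omega)x\|^2=\|(R-\alpha)x\|^2\le\|Rx\|^2\le\alpha\tr R=\alpha\dtot$. Now apply \eqref{eq:formula}.
\end{proof}

\subsection{The structured stability radius $r^{S_i}(J,R)$}

\begin{definition}\label{def:beta}
Let $M_p(t)$ be the smallest mass of $p$ modes whose frequencies lie in a closed interval of length $t$, with $M_p(t)=\infty$ if there are no such modes. Thus $M_p(\infty)$ is the sum of the $p$ smallest dampings. A number $t>0$ is \emph{admissible} if there are $\rho_1\ge\dots\ge\rho_n\ge0$ with
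\begin{equation}\label{eq:adm}
\sum_{j>n-p}\rho_j\le M_p(\infty),\qquad\sum_{j\le p}\frac{t^2}{t+\rho_j}\le M_p(t),\qquad p=1,\dots,n .
\end{equation}
The supremum of the admissible numbers is denoted by $\beta(A)$.
\end{definition}

For fixed $t$ the constraints are convex in $\rho$, and they become stronger as $t$ increases. So $\beta(A)$ can be found by bisection.

\begin{theorem}\label{thm:main}
There is an absolute constant $c>0$ such that, for every $n$ and every asymptotically stable nonderogatory $A\in\C^{n,n}$,
\[
c\,\beta(A)\le\Gamma(A)\le12\,\beta(A).
\]
The upper bound also holds for derogatory $A$.
\end{theorem}

In particular, the theorem applies whenever the eigenvalues are distinct. The singular value count in the following proof is a variant of the classical weak-type estimate for Volterra operators \cite{GK}.

\begin{proof}[Proof of the upper bound]
Let $L=H+iR$ be dissipative with eigenvalues $\omega_k+id_k$. We show that \eqref{eq:adm} holds for $t=\gamma(L)/12$, with $\rho_j$ the eigenvalues of $R$. The first family of inequalities follows from \eqref{eq:schur} and the Schur--Horn theorem.

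Let $G$ consist of $p$ modes with frequencies within $t/2$ of some $\omega$. Put these modes first in a Schur form, and let $V$ be the span of the first $p$ basis vectors. Then
\[
(L-\omega)|_V=L_0+\diag(\omega_k-\omega),
\]
where $L_0$ is dissipative with eigenvalues $id_k$, $k\in G$. Set $Y=L_0(L_0+8it)^{-1}$. For $u=(L_0+8it)x$ we have
\[
\Re\,u^*Yu=\|L_0x\|^2+8t\,x^*Rx\ge\|Yu\|^2 .
\]
Therefore $\|Y\|_F^2\le\Re\tr Y\le d(G)/(8t)$, and at most $d(G)/(2t)$ singular values of $Y$ exceed $1/2$. If $\|Yu\|\le\|u\|/2$, then $\|L_0x\|\le8t\|x\|$. So there is a subspace $V'\subseteq V$ of dimension $q\ge p-d(G)/(2t)$ on which $\|(L-\omega)x\|\le8.5\,t\|x\|$. For a unit vector $x\in V'$,
\[
12t\le\|(H-\omega)x\|+\|Rx\|\le8.5\,t+2\|Rx\|,\qquad\text{so}\qquad\|Rx\|^2\ge2t^2 .
\]

Let $r_1\le\dots\le r_q$ be the eigenvalues of the compression of $R$ to $V'$. Their sum is at most $d(G)$. The span of the first $j$ eigenvectors of this compression contains a unit vector $x$ orthogonal to the eigenvectors of $R$ for $\rho_1,\dots,\rho_{j-1}$. For this vector, $2t^2\le\|Rx\|^2\le\rho_j\,x^*Rx\le\rho_jr_j$. Hence
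\[
\sum_{j\le p}\frac{t^2}{t+\rho_j}\le\frac12\sum_{j\le q}r_j+(p-q)t\le d(G).\qedhere
\]
\end{proof}

\section{Construction of robust representations}\label{sec:construct}

Giving $R$ the eigenvalues $\rho_j$ is not enough for the lower bound. By \eqref{eq:schur}, a large off-diagonal part of $R$ forces a large off-diagonal part of $H$, which can create new vectors that make \eqref{eq:formula} small. We therefore assemble $R$ from pieces for which this effect can be controlled.

Let $0<\theta\le1/16$ be a parameter. A mode is \emph{small} if its damping is less than $\theta$, and \emph{large} otherwise. Section~\ref{sec:blocks} builds strongly damped directions, called slots, from large modes. Section~\ref{sec:couple} shows that a suitable assignment of the small modes to slots gives a robust system. Section~\ref{sec:finish} derives such an assignment from \eqref{eq:adm}.

\subsection{Blocks of large modes}\label{sec:blocks}

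Consider large modes with dampings $a_1\le\dots\le a_m$, frequencies $\omega_k$ and mass $\mu$. Put $F_k=a_1+\dots+a_k$, $D=\diag(a_k)$ and $z=(\sqrt{a_k}/2)_k$. A \emph{block} is such a set together with a matrix $R_0$ of one of the following types.
\begin{itemize}
\item \emph{Rank zero:} $m=1$ and $R_0=0$.
\item \emph{Rank one:} $R_0=zz^*$.
\item \emph{Rank two:} we require $a_m\le\mu/10$ and $|\omega_k-\omega_0|\le4\mu$ for some $\omega_0$ and all $k$. Then $R_0=zz^*+ww^*$, where $w_k=\zeta_kz_k$ and, recursively,
\begin{equation}\label{eq:zeta}
\zeta_k=\frac{\chi_k}{100\mu+\frac i2\sum_{l<k}a_l\overline{\zeta_l}},\qquad\chi_k=\omega_k-\omega_0-i\big(a_k+\tfrac12F_{k-1}\big).
\end{equation}
\end{itemize}
Since $|\chi_k|\le5\mu$, induction gives
\begin{equation}\label{eq:zetabound}
|\zeta_k|\le0.06,\qquad|100\mu\zeta_k-\chi_k|\le0.002\,\mu .
\end{equation}
In all cases, the diagonal matrix $D_0=D-\diag((R_0)_{kk})$ satisfies $D/2\le D_0\le D$. For $\omega\in\R$ let
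\[
Z_\omega=\diag\big(\omega_k-\omega+i(a_k+1)\big)+2iU(R_0).
\]
Its imaginary part is $I+D_0+R_0$, so $\|Z_\omega^{-1}\|\le1$. On the range $E$ of $R_0$ we define the norm
\[
|g|_\omega=\min\big\{(\|\eta\|^2+\|\xi\|^2)^{1/2}:\ g=\eta+R_0Z_\omega^{-1}\xi\big\}.
\]
As a quotient of a Euclidean norm, it comes from an inner product.

\begin{lemma}\label{lem:block}
There is an absolute constant $c_0\in(0,1/4]$ such that every block has the following properties.
\begin{enumerate}
\item[(a)] $\|(I+D)y\|\le2\|Z_\omega y\|$ for all $y$.
\item[(b)] $|g|_\omega\le(1+|\nu-\omega|)\,|g|_\nu$. If the real numbers $\nu_j$ are at least $1$ apart, $|\nu_j-\omega|\ge1/2$ and $|b_j|_{\nu_j}=1$, then
\[
\Big|\sum_jx_jb_j\Big|_\omega^2\lesssim\sum_j|\nu_j-\omega|^2|x_j|^2 .
\]
\item[(c)] The nonzero eigenvalues of $R_0$ are at least $c_0\mu$. Every $b\in E$ with $|b|_\omega=1$ satisfies $b^*R_0^+b\le1/(c_0a_1)$.
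\item[(d)] Suppose that the rank is two, or that it is one and $|\omega_k-\omega|\ge\mu$ for all $k$. Then some $b\in E$ with $|b|_\omega=1$ satisfies $b^*R_0^+b\le1/(c_0\mu)$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) Let $P_k$ project onto the coordinates $l\ge k$. By triangularity, $P_kZ_\omega=P_kZ_\omega P_k$, so
\[
\Im\,y^*P_kZ_\omega y\ge\frac12\sum_{l\ge k}(1+a_l)|y_l|^2 .
\]
Since the $a_k$ increase, $I+D$ is a nonnegative combination of the $P_k$. Thus $\Im\,y^*(I+D)Z_\omega y\ge\frac12\|(I+D)y\|^2$, which gives (a).

(b) The first claim follows from $Z_\nu^{-1}=Z_\omega^{-1}(I+(\nu-\omega)Z_\nu^{-1})$. Applied to optimal decompositions $b_j=\eta_j+R_0Z_{\nu_j}^{-1}\xi_j$, this identity also gives
\[
\Big|\sum_jx_jb_j\Big|_\omega\le\sum_j|x_j|+\Big\|\sum_j(\nu_j-\omega)x_jZ_{\nu_j}^{-1}\xi_j\Big\| .
\]
For the first term, use Cauchy--Schwarz and $\sum_j|\nu_j-\omega|^{-2}\lesssim1$. For the second, it suffices by duality to show that $\sum_j\|Z_{\nu_j}^{-*}u\|^2\lesssim\|u\|^2$. The resolvent identity gives $\|Z_{\nu_j}^{-*}u\|\le\frac32\|Z_\nu^{-*}u\|$ for $|\nu-\nu_j|\le1/2$. The claim then follows from Plancherel's theorem:
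\[
\int_\R\|Z_\nu^{-*}u\|^2\,d\nu=2\pi\int_0^\infty\|e^{-itZ_0^*}u\|^2\,dt\le\pi\|u\|^2 .
\]

(c) In rank one, the nonzero eigenvalue is $\mu/4$. In rank two, the sets $\{k:F_{k-1}\le\mu/4\}$ and $\{l:F_{l-1}\ge\mu/2\}$ each have mass at least $\mu/4$. For $k$ in the first and $l$ in the second we have $|\chi_k-\chi_l|\ge\mu/8$, so $|\zeta_k-\zeta_l|\ge10^{-3}$ by \eqref{eq:zetabound}. The Gram matrix of $z,w$ has trace at most $\mu/2$ and determinant
\[
\sum_{k<l}z_k^2z_l^2|\zeta_k-\zeta_l|^2\gtrsim\mu^2 .
\]
So both of its eigenvalues are $\gtrsim\mu$. Next, let $b=\eta+R_0y$ with $y=Z_\omega^{-1}\xi$ and $\|\eta\|,\|\xi\|\le1$. By (a), $y^*R_0y\le\Im\,y^*\xi\le2/a_1$. Hence $b^*R_0^+b\lesssim1/\mu+1/a_1\le2/a_1$.

(d) By (c), it suffices to find a nonzero $u\in E$ with $|u|_\omega\gtrsim\|u\|$. In rank one, $\|2U(R_0)\|\le\mu/2$, so $\|Z_\omega^{-1}\|\le2/\mu$ and $\|R_0Z_\omega^{-1}\|\le1/2$. Any $u$ will then do.

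In rank two, the recursion \eqref{eq:zeta} says precisely that
\[
Z_\omega^*z=100\mu\,w+(\omega_0-\omega-i)z .
\]
This vector lies in $E$, and its norm is $\gtrsim\mu^{3/2}$ by the bound on the Gram matrix. So $u=R_0^+Z_\omega^*z$ satisfies $\|u\|\gtrsim\mu^{1/2}\ge\|z\|$. Any decomposition $u=\eta+R_0Z_\omega^{-1}\xi$ gives $\|u\|^2=u^*\eta+z^*\xi$, and therefore $|u|_\omega\gtrsim\|u\|$.
\end{proof}

A block of $m$ modes and rank $r$ is given $m$ \emph{slots}. Each slot has a \emph{strength}, which may depend on a frequency $\omega$.

There are $r$ \emph{collective} slots. For $r=2$, the first has strength $c_0\mu$ and the second has strength $c_0a_1$. For $r=1$, the strength is $c_0\mu$ if $|\omega_k-\omega|\ge\mu$ for all $k$, and $c_0a_1$ otherwise.

The other $m-r$ slots are \emph{plain}. They correspond to an orthonormal eigenbasis $(v_s)$ of the compression of $(D/4)^{-2}$ to $E^\perp$. The strength $\sigma_s$ is defined by writing the eigenvalue as $\sigma_s^{-2}$. The vectors $\sigma_s(D/4)^{-1}v_s$ are then orthonormal. Together with the operator monotonicity of the square root, this gives
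\begin{equation}\label{eq:plain}
\sum_s\sigma_s^2v_sv_s^*\le(D/4)^2,\qquad\sum_s\sigma_sv_sv_s^*\le D/4 .
\end{equation}
By Cauchy interlacing, for every $\tau>0$ at least $\#\{k:a_k\ge\tau\}-r$ plain slots have strength at least $\tau/4$. All slots of the block have strength at least $c_0a_1$.

The next lemma shows that a set of modes can supply one slot as strong as its whole mass, while its other members keep slots of their own size.

\begin{lemma}\label{lem:amplify}
Consider large modes with dampings $a_1\le\dots\le a_m$ and mass $F$, and put $c_1=c_0/100$.
\begin{enumerate}
\item[(a)] If $a_m\le F/40$, they can be partitioned into blocks of total rank two such that, at every frequency, some collective slot has strength at least $c_0F/4$.
\item[(b)] In general, they can be partitioned into blocks such that, at every frequency, the strengths in increasing order are at least $c_1a_1,\dots,c_1a_{m-1},c_1F$.
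\end{enumerate}
\end{lemma}
\begin{proof}
(a) Order the modes by frequency and cut them into three consecutive parts, each of mass at least $F/4$. If the frequencies of the middle part span at most $2F$, make it a block of rank two. Otherwise make the outer parts blocks of rank one; every frequency is then at distance at least $F$ from one of them. The remaining modes become blocks of rank zero.

(b) Put $\phi_l=2^{-l}F$. Let $l_*\ge0$ be minimal such that some $k_0$ satisfies $F_{k_0-1}<\phi_{l_*}$ and $a_{k_0}>\phi_{l_*}/100$. If $l_*=0$, blocks of rank zero suffice. Otherwise consider the classes
\[
C_l=\{k:\phi_{l+1}<F_k\le\phi_l\},\qquad0\le l<l_* .
\]
By the minimality of $l_*$, the class $C_l$ has dampings at most $\phi_l/100$ and mass at least $0.49\,\phi_l$. Every $k\in C_{l_*-1}$ satisfies $k\ge k_0$, so the dampings in this last class differ by a factor less than $2$. Apply (a) to each class, and make all other modes blocks of rank zero. The class $C_0$ supplies a slot of strength at least $c_1F$.

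It remains to show that, for each frequency and each $\tau>0$, at least $\#\{k:a_k\ge\tau\}$ slots have strength at least $c_1\tau$. The modes outside the classes contribute their share. So does every class whose dampings are all at least $\tau/2$ or all less than $\tau$. At most one class $C_l$ is of neither kind, and it is not the last class. Its plain slots fall short of its share by at most two.

The class $C_{l+1}$ contains no damping that is at least $\tau$. Since $\tau\le\phi_l/100$, both $C_l$ and $C_{l+1}$ have mass at least $\tau$. By (a), each of them supplies a collective slot of strength at least $c_1\tau$, and these two slots make up the shortfall.
\end{proof}

\subsection{Coupling the small modes}\label{sec:couple}

Small modes can also supply slots. A \emph{remote} slot consists of a strength $\sigma_s>0$ and a unit vector $v_s$ supported on small modes, which are called its \emph{donors}.

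\begin{definition}\label{def:assign}
Suppose that the large modes are partitioned into blocks and that some remote slots are given. A \emph{station} is a plain slot, a remote slot, or the set of collective slots of one block. An \emph{assignment} makes every small mode $k$ a \emph{user} of one slot and gives it a number $\sigma(k)>0$. This number equals the strength of the slot if the slot is plain or remote, and is at most its strength at $\omega_k$ if it is collective. We require the following.
\begin{enumerate}
\item[(A1)] The frequencies of the users of one slot are at least $1$ apart.
\item[(A2)] $1/\sigma(k)\le d_k/2$ for every small mode $k$.
\item[(A3)] For each station, the \emph{load} $\ell=\sum_{\text{users}}1/\sigma(k)$ satisfies $\ell\le\theta^2\sigma(k)$ for all of its users $k$.
\item[(A4)] Different remote slots have disjoint sets of donors. Each donated weight $\sigma_s|(v_s)_k|^2$ is at most $d_k/2$, and these weights sum to at most $\theta$ over any half-open unit frequency interval. Every user of a remote slot $s$ is at frequency distance at least $\sigma_s$ from the donors of $s$.
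\end{enumerate}
\end{definition}

\begin{theorem}\label{thm:couple}
There are absolute constants $\theta_0,C_0>0$ with the following property. If $\theta\le\theta_0$ and an assignment exists, then some dissipative $H+iR$ with eigenvalues $\omega_k+id_k$ satisfies
\begin{equation}\label{eq:couple}
\|\xi\|\le C_0\big(\|(H-\omega)\xi\|+\theta^{-1}\|R\xi\|\big)\qquad\text{for all }\xi\in\C^n,\ \omega\in\R .
\end{equation}
\end{theorem}
\begin{proof}
\emph{Construction.} For each user $k$ of a collective slot, Lemma~\ref{lem:block}(c),(d) provides a vector $b_k$ in the space $E$ of the block with
\[
|b_k|_{\omega_k}=1,\qquad b_k^*R_0^+b_k\le1/\sigma(k).
\]
In a block of rank two, treat the first slot first. For a user $k$ of the second slot, any $|\cdot|_{\omega_k}$-unit vector is allowed. By (A1), at most two users $l$ of the first slot have $|\omega_l-\omega_k|<1$. Choose $b_k$ at an angle of at least $\pi/4$ from their lines $\C b_l$, in the inner product of $|\cdot|_{\omega_k}$. For two distinct lines, take unit representatives with nonnegative inner product and normalize their difference.

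Extend all vectors and matrices by zero to $\C^n$. For each block, let $B$ be the matrix whose $k$th column is $b_k$ for the users of its collective slots, and zero otherwise. For a plain or remote slot, let $\one_s$ be the indicator vector of its users, and put $g_s=\sigma_s^{1/2}v_s+\sigma_s^{-1/2}\one_s$. Define
\[
R=R_{\rm res}+\sum_{\text{plain, remote}}g_sg_s^*+\sum_{\text{blocks}}(B+R_0)^*R_0^+(B+R_0).
\]
Here $R_{\rm res}$ is block diagonal. On each block it equals $D_0-\sum_s\sigma_sv_sv_s^*$, which is at least $D/4$ by \eqref{eq:plain}. On the small modes it is the diagonal matrix that makes $R_{kk}=d_k$. By (A2) and (A4), these diagonal entries lie in $[0,\theta]$.

Thus $R\ge(\theta/4)\Pi$, where $\Pi$ projects onto the large modes. The compression of $R$ to a block is $D_0+R_0$, and there are no entries between different blocks. Put the small modes first, in order of increasing frequency, followed by the blocks. Define $L=H+iR$ by \eqref{eq:schur}.

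Fix $\omega$ and $\xi=(x,y)$, where $x$ belongs to the small modes. Put
\[
\epsilon=\|(H-\omega)\xi\|+\|(R+\Pi)\xi\| .
\]
Both $(L+i\Pi-\omega)\xi$ and $(L+i\Pi-\omega)^*\xi$ have norm at most $\epsilon$. For $j\in\mathbb Z$ let $I_j=[\omega+j-\frac12,\omega+j+\frac12)$. A small mode is \emph{near} if its frequency lies in $I_0$, and \emph{far} otherwise. Set
\[
X^2=\sum_{\text{far}}|\omega_k-\omega|^2|x_k|^2,\qquad Y^2=\sum_{\text{near}}|x_k|^2,
\]
so that $\|x\|\le2X+Y$. By (A1), each slot has at most one near user, and Cauchy--Schwarz gives
\begin{equation}\label{eq:farsum}
\sum_{\text{slots}}\Big(\sum_{\text{far users}}|x_k|\Big)^2\lesssim X^2 .
\end{equation}

\emph{Step 1: the rows of the large modes.} Let $y_b$ be the part of $y$ in a block, and put $h=R_0y_b+Bx\in E$. The rows of $(L+i\Pi-\omega)\xi$ in this block form the vector $Z_\omega y_b$. Those of $(R+\Pi)\xi$ form
\[
(I+D_0)y_b+h+\sum_s(\one_s^*x)v_s,
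\]
where $s$ runs over the plain slots of the block. We use Lemma~\ref{lem:block}(a), the inequalities \eqref{eq:plain}, the orthogonality of the $v_s$ to $E$, and the identity $Bx=h-R_0Z_\omega^{-1}(Z_\omega y_b)$. They give
\begin{equation}\label{eq:step1}
\|y\|^2+\sum_{\text{blocks}}\big(\|h\|^2+|Bx|_\omega^2\big)+\sum_{\text{plain}}\big(|\one_s^*x|^2+\sigma_s^2|v_s^*y|^2\big)\lesssim\epsilon^2 .
\end{equation}

\emph{Step 2: the rows of the small modes.} For plain and remote slots, (A3) says that $\|\one_s\|\le\theta\sigma_s$. For a block whose collective slots have load $\ell$, and for $u\in E$, we have $\|B^*R_0^+u\|^2\le\ell\,u^*R_0^+u$. Its users satisfy $\ell\le\theta^2\sigma(k)\le\theta^2c_0\mu$. Therefore
\[
\|B^*R_0^+h\|\le\theta\|h\|,\qquad\|B^*R_0^+Bx\|\le\theta\sum_{\text{users}}|x_k| .
\]
Let $R_{12}$ be the part of $R$ with small rows and large columns. Then
\[
R_{12}y=\sum_{\text{plain}}(v_s^*y)\one_s+\sum_{\text{blocks}}B^*R_0^+(h-Bx).
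\]
The summands have disjoint supports, so \eqref{eq:farsum} and \eqref{eq:step1} yield
\begin{equation}\label{eq:force}
\|R_{12}y\|\lesssim\epsilon+\theta(X+Y).
\end{equation}
The small rows of $R\xi$ have norm at most $\epsilon$ and form the vector
\[
R_{\rm res}x+\sum_{\text{plain}}\big(v_s^*y+\sigma_s^{-1}\one_s^*x\big)\one_s+\sum_{\text{blocks}}B^*R_0^+h+\sum_{\text{remote}}\big(\sigma_sv_s^*x+\one_s^*x\big)\big(v_s+\sigma_s^{-1}\one_s\big).
\]
The first three terms have norm $\lesssim\epsilon+\theta\|x\|$. In the last sum the $v_s$ are orthonormal, while the $\sigma_s^{-1}\one_s$ are mutually orthogonal and have norm at most $\theta$. Hence
\begin{equation}\label{eq:remote}
\Big(\sum_{\text{remote}}|\sigma_sv_s^*x+\one_s^*x|^2\Big)^{1/2}\lesssim\epsilon+\theta(X+Y).
\end{equation}

\emph{Step 3: the far modes.} Let $L_{11}$ be the compression of $L$ to the small modes. By triangularity and \eqref{eq:force}, both $f=(L_{11}-\omega)x$ and $(L_{11}-\omega)^*x$ have norm $\lesssim\epsilon+\theta(X+Y)$.

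Denote restriction to the small modes with frequency in $I_j$ by the subscript $(j)$. By (A1), (A2) and (A4), $R_{(j)}$ is the sum of three matrices: a diagonal matrix of norm at most $\theta$, a matrix that couples disjoint pairs of modes by entries of modulus at most $\theta$, and a positive semidefinite matrix of trace at most $\theta$ that comes from the donors. Hence $\|R_{(j)}\|\le1$ and $\|2U(R_{(j)})\|\le4\theta\le1/4$.

For $j\ge1$ put $x_{\ge j}=\sum_{l\ge j}x_{(l)}$ and $q_j=x_{\ge j}^*Rx_{\ge j}$, and let $W^2=\sum_{j\ge1}j^2\|x_{(j)}\|^2$. Triangularity gives $q_j=\Im\,x_{\ge j}^*f$, so
\[
\sum_{j\ge1}q_j\le\sum_{l\ge1}l\,\|x_{(l)}\|\,\|f_{(l)}\|\le W\|f\| .
\]
The rows in $I_j$ read $(L_{(j)}-\omega)x_{(j)}+2i(Rx_{\ge j+1})_{(j)}=f_{(j)}$. Since $R\ge0$ and $\|R_{(j)}\|\le1$, they imply
\[
\tfrac j4\|x_{(j)}\|\le\|f_{(j)}\|+2q_{j+1}^{1/2}.
\]
Thus $W/4\le\|f\|+2(W\|f\|)^{1/2}$, and so $W\lesssim\|f\|$. The same argument for $L_{11}^*$, with the order reversed, treats $j\le-1$. We obtain
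\begin{equation}\label{eq:X}
X\lesssim\epsilon+\theta(X+Y).
\end{equation}

\emph{Step 4: the near modes.} By \eqref{eq:farsum} and \eqref{eq:step1}, the part of $x$ on the near users of plain slots has norm $\lesssim\epsilon+X$.

The same bound holds for the near users of collective slots. Indeed, split $Bx$ into its near and far parts. By Lemma~\ref{lem:block}(b), the squared $|\cdot|_\omega$-norms of the far parts sum to $\lesssim X^2$. The near part has at most two terms. The angle condition and the first claim of Lemma~\ref{lem:block}(b) show that its squared $|\cdot|_\omega$-norm is $\gtrsim\sum|x_k|^2$, the sum being over these terms. Now use \eqref{eq:step1}.

If a remote slot has a near user, then its donors are at distance at least $\sigma_s/2\ge1$ from $\omega$. Hence $\sigma_s^2|v_s^*x|^2\le4\sum_{\text{donors}}|\omega_k-\omega|^2|x_k|^2$, and these quantities sum to at most $4X^2$. Combining this with \eqref{eq:farsum}, \eqref{eq:remote} and the two previous cases gives
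\[
Y\lesssim\epsilon+X+\theta(X+Y).
\]

With \eqref{eq:X} we get $X+Y\lesssim\epsilon+\theta(X+Y)$. The implied constant does not depend on $\theta$, so $X+Y\lesssim\epsilon$ if $\theta_0$ is small enough. By \eqref{eq:step1}, it follows that
\[
\|\xi\|\lesssim\epsilon\le\|(H-\omega)\xi\|+\|R\xi\|+\|\Pi\xi\| .
\]
Finally, $\|\Pi\xi\|^2\le4\theta^{-1}\|R\xi\|\,\|\xi\|$, and the arithmetic--geometric mean inequality gives \eqref{eq:couple}.
\end{proof}

\subsection{Proof of the lower bound in Theorem~\ref{thm:main}}\label{sec:finish}

Fix $\theta\le\theta_0$ such that $1/\theta$ is an integer and $147\,\theta\le1/(2C_0)$. Put $K=300/(c_1\theta^3)$. Both are absolute constants. Let $t$ be admissible, with numbers $\rho_j$ as in \eqref{eq:adm}. After scaling $A$, we may assume that $t=K^2$. Let $\mathcal H$ be the set of modes that are large at the outset, and let $\Lambda$ be the mass of the others.

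\medskip
\emph{Step 1: three rounds of concentration.} The intervals $[j\theta,(j+1)\theta)$ are called \emph{cells}, and the intervals $[2j,2j+4)$ are called \emph{windows}. In each round we concentrate disjoint sets of currently small modes. Each set lies in one cell and has mass at most $24\theta$. A round reduces no damping by more than a factor $2$.

Round one treats the windows with even $j$, and round two those with odd $j$. Let $a_1\le\dots\le a_m$ be the current dampings of the currently small modes in such a window, and label these modes $1,\dots,m$. By \eqref{eq:adm},
\[
\sum_{j\le q}a_j\ge\frac12M_q(t)\ge\frac{K^2}4\sum_{j\le q}\min\{1,K^2/\rho_j\},
\]
where $K^2/0=\infty$. So Lemma~\ref{lem:group} applies with $\tau_j=8\min\{\theta,K^2/\rho_j\}$ and $Q=8/\theta$.

The window consists of $4/\theta$ cells, so each resulting set $G_q$ has mass at least $2\tau_q$ in some cell. Its dampings are less than $\tau_q$. We can therefore choose a subset of $G_q$ in that cell with mass in $[2\tau_q,3\tau_q]$. Concentrate this subset, and exchange the label of its leader with the label $q$. By the last assertion of Lemma~\ref{lem:group}, the mode now labelled $j$ has damping at least $\tau_j/2$, for every $j$.

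In round three, select in each cell disjoint sets of small modes with mass in $[2\theta,3\theta]$, until the unselected small modes of the cell have mass less than $2\theta$. Concentrate these sets. Their leaders become large.

From now on, dampings, masses and the words small and large refer to the final dampings $d_k'$. A mode that received the label $j$ in round one or two has $d'_k\ge\tau_j/8=\min\{\theta,K^2/\rho_j\}$. Among any $p$ small modes in a window, one has a label $j\ge p$. Therefore
\begin{equation}\label{eq:hall}
\text{among any $p$ small modes in one window, some $k$ has } d_k'\ge K^2/\rho_p .
\end{equation}

Let $\mathcal P$ be the set of large modes outside $\mathcal H$; their dampings are at most $24\theta$. Let $\mathcal U$ be the set of small modes that were not selected in round three. In each set of round three, the leader has at least as much mass as the other members together. So $2d'(\mathcal P)+d'(\mathcal U)\ge\Lambda$, and
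\begin{equation}\label{eq:reserve}
d'(\mathcal P)\ge\Lambda/3\qquad\text{or}\qquad d'(\mathcal U)\ge\Lambda/3 .
\end{equation}

\medskip
\emph{Step 2: slots from $\mathcal H$.} Let $T_l$ be the mass of $\mathcal H$ without its $l$ most damped modes, with $T_l=0$ for $l\ge|\mathcal H|$. By \eqref{eq:adm}, $\sum_{j>l}\rho_j\le T_l+\Lambda$. Let $l_0\ge0$ be minimal with $\sum_{j>l_0}\rho_j\le2\Lambda$. For $l<l_0$ it follows that $0<\sum_{j>l}\rho_j\le2T_l$. In particular, $l_0\le|\mathcal H|$.

Since $K\ge4/c_1$, Lemma~\ref{lem:group} applies to the dampings in $\mathcal H$ with $Q=1$ and
\[
(\tau_j)=(0,\dots,0,\rho_{l_0},\dots,\rho_1)/(c_1K).
\]
Apply Lemma~\ref{lem:amplify}(b) to each resulting set $G_q$, and make the other modes of $\mathcal H$ blocks of rank zero. At every frequency, the slots can then be numbered so that slot $j$ has strength at least $c_1\tau_j$.

For each $j>l_0$, add a \emph{provisional} slot of constant strength $\rho_j/K$. Provisional slots count as stations and will be replaced by actual slots in Step 5. Their total strength is at most $2\Lambda/K$. Now, at every frequency and for every $p$, at least $p$ slots have strength at least $\rho_p/K$.

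\medskip
\emph{Step 3: choice of users.} We use greedy coloring, treating the small modes in order of increasing damping. Suppose that, when $k$ is reached, exactly $p-1$ earlier modes have frequencies at distance less than $1$ from $\omega_k$. These modes and $k$ lie in one window, so $d_k'\ge K^2/\rho_p$ by \eqref{eq:hall}. Some slot with strength at least $\rho_p/K$ at $\omega_k$ is used by none of the $p-1$ modes. Make $k$ a user of this slot, and let $\sigma(k)$ be its strength at $\omega_k$. Then (A1) holds, and
\begin{equation}\label{eq:cheap}
1/\sigma(k)\le d_k'/K .
\end{equation}
This gives (A2). It also shows that the loads of all stations sum to at most $\Lambda/K$.

\medskip
\emph{Step 4: overloaded stations.} The users of a station fall into at most two classes according to their slot and their value of $\sigma(k)$. Let $\ell$ be the load of the station after Step 3. Move each class with $\sigma(k)<\ell/\theta^2$ to a new provisional slot of its own, with strength $\ell/\theta^2$, and raise $\sigma(k)$ to this value. The old station and the new ones have load at most $\ell$. So (A3) now holds, and (A1) and \eqref{eq:cheap} remain valid.

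Discard the provisional slots that have no users. The remaining ones have total strength at most $4\Lambda/(K\theta^2)$, and each has strength at least $K/\theta$ by \eqref{eq:cheap}.

\medskip
\emph{Step 5: replacing the provisional slots.} We distinguish the two cases in \eqref{eq:reserve}.

Suppose that $d'(\mathcal P)\ge\Lambda/3$. For each provisional slot, of strength $\sigma$, choose a subset of $\mathcal P$ with mass in $[4\sigma/c_0,5\sigma/c_0]$. These subsets can be chosen disjoint, because $20\Lambda/(c_0K\theta^2)\le\Lambda/3$. Lemma~\ref{lem:amplify}(a) applies to each of them. Move each user $k$ to a resulting collective slot that has strength at least $\sigma$ at $\omega_k$, keeping $\sigma(k)=\sigma$.

Suppose instead that $d'(\mathcal U)\ge\Lambda/3$. Give $k\in\mathcal U$ the weight $\theta d_k'/4$. The total weight is at least $\theta\Lambda/12$. A half-open unit interval meets at most $2/\theta$ cells, so it carries weight at most $\theta$. Order $\mathcal U$ by frequency. For each provisional slot, of strength $\sigma$, cut off three consecutive runs with weights in $[\sigma,2\sigma]$. This is possible because $24\Lambda/(K\theta^2)\le\theta\Lambda/12$.

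The frequencies of the middle run span at least $\sigma/\theta-1\ge2\sigma$. Each outer run supports a remote slot of strength $\sigma$ whose donated weights do not exceed the weights just chosen. Every user of the provisional slot is at distance at least $\sigma$ from one of the outer runs, and we move it to the corresponding slot. Then (A4) holds.

In both cases (A1)--(A3) are preserved. Make the unused large modes blocks of rank zero. We have obtained an assignment for the dampings $d'$.

\medskip
\emph{Step 6: conclusion.} Theorem~\ref{thm:couple} gives a dissipative $H'+iR$ with eigenvalues $\omega_k+id_k'$ that satisfies \eqref{eq:couple}. Three applications of Lemma~\ref{lem:transfer} give $L=H+iR$ with the original eigenvalues and $\|H-H'\|\le147\,\theta\le1/(2C_0)$. Thus \eqref{eq:couple} holds for $L$ with the constant $2C_0$, and
\[
\gamma(L)\ge\frac\theta{4C_0}=c\,t,\qquad c=\frac\theta{4C_0K^2}.
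\]
By Lemma~\ref{lem:orbit}, $\Gamma(A)\ge ct$ for every admissible $t$. This completes the proof of Theorem~\ref{thm:main}.\qed

\section{Examples}\label{sec:examples}

We first evaluate the optimal radius in two general situations.

\begin{corollary}\label{cor:explicit}
Let $A$ be asymptotically stable and nonderogatory.
\begin{enumerate}
\item[(a)] If any two frequencies differ by more than $\sqrt{\alpha\dtot}$, then $\Gamma(A)\asymp\sqrt{\alpha\dtot}$.
\item[(b)] Suppose that $d_k\le2\alpha$ for all $k$. Let $p(t)$ be the largest number of modes with frequencies in a closed interval of length $t$. Then
\[
\Gamma(A)\asymp t_*:=\sup\{t:\ t^2p(t)\le n\alpha^2\}.
\]
\end{enumerate}
\end{corollary}
\begin{proof}
(a) The choice $\rho=(\dtot,0,\dots,0)$ shows that $\sqrt{\alpha\dtot}$ is admissible. The upper bound is in Theorem~\ref{thm:easy}.

(b) Write $p=p(t)$. If $t^2p\le n\alpha^2$, then \eqref{eq:adm} holds with $\rho_j=n\alpha/p$ for $j\le p$ and $\rho_j=0$ otherwise. So $\beta(A)\ge t_*\ge\alpha$. Conversely, if $t$ is admissible, Cauchy--Schwarz gives $p^2t^2/(pt+2n\alpha)\le2p\alpha$. Hence $t\le4\alpha$ or $t^2p\le8n\alpha^2$, and in both cases $t\le4t_*$.
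\end{proof}

Thus, for comparable dampings, a radius of order $\alpha$ is optimal precisely when a fixed fraction of the frequencies lies in an interval of length $O(\alpha)$.

\begin{example}
For the uniformly damped spectrum $-\alpha+ik\delta$, $k=1,\dots,n$, with $\delta>0$, we have $p(t)=\min\{n,1+\lfloor t/\delta\rfloor\}$. Hence
\[
\Gamma(A)\asymp\max\Big\{\alpha,\ \min\big\{\alpha\sqrt n,\ (n\alpha^2\delta)^{1/3}\big\}\Big\}.
\]
The decay-optimal representation has $R=\alpha I$ and radius $\alpha$. It can therefore lose a factor of order $\sqrt n$.
\end{example}

\begin{example}
Theorem~\ref{thm:main} also resolves logarithmic factors. For $A=-\diag(1,\dots,n)$ with $n\ge2$ we have $\alpha=1$, whereas
\[
\Gamma(A)\asymp n/\sqrt{\log n}.
\]
Here $M_p(t)=p(p+1)/2$. For $q\le n/2$, the second condition in \eqref{eq:adm} with $p=2q$ gives $t+\rho_q\ge t^2/(2q+1)$. Summing over $q$ yields $t^2\log n\lesssim nt+n^2$, which is the upper bound. Conversely, $t=n/(4\sqrt{1+\log n})$ is admissible. To see this, take $\rho_j=(n+1-j)/2$ and add $t^2/j$ for $j\le n/2$. The added terms sum to at most $n^2/16$, and $t^2/(t+\rho_j)\le j$ for every $j$.
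\end{example}

\begin{example}
The lower bound can fail for derogatory matrices. Let $A=-\diag(I_m,m^2I_{m-1})$ with $m\ge2$. Taking for $\rho$ the dampings in decreasing order shows that $\beta(A)\ge m/2$. In any representation, however, the left and right eigenspaces for $-1$ are $m$-dimensional subspaces of $\C^{2m-1}$. A common unit vector satisfies $Jx=0$ and $Rx=x$, so $\Gamma(A)=1$.
\end{example}

\begin{remark}
The representations above are complex, as in \cite{BMPS}. Suppose that, in Corollary~\ref{cor:explicit}(b), $A$ is real with distinct nonreal eigenvalues. Then a real representation attains the same order. Apply the corollary to the eigenvalues in the upper half-plane, which reduces $t_*$ by at most a factor $\sqrt2$, and regard the resulting matrix as a real matrix of twice the size. This real matrix is similar to $A$, and it has the same value of \eqref{eq:formula}.
\end{remark}

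\section{Conclusions}

For a nonderogatory asymptotically stable matrix, the largest stability radius of a DH representation under perturbations that preserve the DH structure is determined, up to an absolute factor, by the inequalities \eqref{eq:adm}. It depends on all the dampings and on the clustering of the frequencies. By contrast, the optimal values of $r$ and $r^S$ depend only on the spectral abscissa.

The constant $c$ produced by the proof is very small and has not been optimized, and the exact value of $\Gamma(A)$ remains open. So do the general real case and the dependence on the Jordan structure for derogatory matrices. Our lower bound also holds for the larger radius $r^{S_d}$ of \cite{BMPS}, which allows only $\Delta_R\le0$, but we have not determined the optimal order of that radius.

\end{document}
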